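# ACTIVATION FUNCTIONS AND THE DEPTH OF LOCALIZED APPROXIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the least number of hidden layers with which neural networks of bounded size can approximate the characteristic function of a cube arbitrarily well. The result holds for every piecewise analytic activation function having convergent expansions in powers and logarithms at its singular points and at infinity. The answer is a formula in the exponents of these expansions, and each of the values $2,3,\dots,\infty$ occurs. For example, $|y|^\beta$ requires exactly $1+\deg\beta$ hidden layers if $\beta$ is an algebraic number whose minimal polynomial has an odd constant term; for all other $\beta$, no number of layers suffices. We also decide which of these activation functions can replace the ReLU, and find the exact depth needed to implement spline wavelets.

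## 1. Introduction

The density problem for neural networks has a simple answer. Networks with one hidden layer and a continuous activation function $\sigma$ are dense if and only if $\sigma$ is not a polynomial (Leshno, Lin, Pinkus, and Schocken [12]; see also Mhaskar and Micchelli [16]). Chui, Li, and Mhaskar [4] asked when networks also provide *localized* approximation, so that a local change in the target function affects only a few neurons. This means that the characteristic function of a cube should be a limit of networks of bounded size. They proved that one hidden layer of Heaviside neurons is not enough (cf. Blum and Li [2]), and that two hidden layers of sigmoidal neurons are. The negative result was extended to arbitrary activation functions in [5], and the positive one to the ReLU in [6].

Limits of networks of bounded size have since been studied in [17, 1, 13], among others. Zhang, Lu, and Zhao [19] gave broad sufficient conditions on $\sigma$ for the ReLU to be such a limit. Rational activation functions, studied in [3], are an evident exception, since they produce only rational functions of bounded degree. To our knowledge, there has been no criterion deciding which activation functions provide localized approximation, and no example in which a third hidden layer makes a difference.

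In this paper we compute the exact number of hidden layers required, for all activation functions with convergent expansions in powers and logarithms. The class contains the Heaviside function and every continuous semialgebraic function. Unlike density, localization turns out to depend on arithmetic. The function $|y|^{3/2}$ needs two hidden layers, $|y|^{\sqrt3}$ needs three, and $|y|^{\sqrt2}$ fails at every depth. For each $l\ge2$ there is an elementary, analytic, increasing, Lipschitz activation function that needs exactly $l$ layers. In the usual depth hierarchies, such as that of Safran [18] for the ReLU, the target varies with the depth. Here the target is always the cube, and with one layer too few no bound on the size is possible.

The positive results are constructive. For the negative ones, we place the weights in the field of logarithmic-exponential series of van den Dries, Macintyre, and Marker [10, 11], and compare the values of each neuron at four points infinitely close to a corner of a square. The use of o-minimal structures in the study of networks goes back to Macintyre and Sontag [14]. No bound on the weights is assumed anywhere.

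## 2. The depth of localized approximation

Throughout, $s\ge2$, $Q:=[-1,1]^s$, $\mathbf N:=\{0,1,2,\dots\}$, and $\chi_A$ is the characteristic function of $A$. A *network with $l$ hidden layers* has its neurons arranged in layers $1,\dots,l$. Each neuron applies $\sigma$ to an affine function of the input and of the neurons in earlier layers. The output is an affine function of the input and of all the neurons. The *size* is the number of neurons. The constructions in §3 connect consecutive layers only, so the theorems of this section hold under that convention as well.

**Definition 2.1.** A function is *attainable with $l$ layers* if it is the limit in $L^1_{\rm loc}$ of a sequence of networks with $l$ hidden layers and bounded size. The *localization depth* $L_s(\sigma)$ is the least $l$ with which $\chi_Q$ is attainable, and is $\infty$ if there is none.

Thus $l$ hidden layers provide localized approximation in the sense of [4] exactly when $l\ge L_s(\sigma)$.

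Our formula involves powers that carry a sign. Let $\mathbf A$ be the product ring $\mathbf R\times(\mathbf Z/2\mathbf Z)$. For $a=(\alpha,e)\in\mathbf A$ we call $\alpha$ the *real part* and $e$ the *parity*, and write
$$y^{[a]}:=|y|^\alpha(\operatorname{sgn}y)^e,\qquad y\ne0 .$$
Multiplication and composition correspond to the two ring operations:
$$y^{[a]}y^{[b]}=y^{[a+b]},\qquad (y^{[b]})^{[a]}=y^{[ab]}.\tag{2.1}$$
We identify an integer $k$ with $(k,k\bmod2)$, so that $y^{[k]}=y^k$. We put $\omega:=(0,1)$, so that $y^{[\omega]}=\operatorname{sgn}y$.

**Definition 2.2.** Let $\sigma:\mathbf R\to\mathbf R$ be locally bounded, continuous from at least one side at each point, and real analytic outside a finite set $Z$. We call $\sigma$ *admissible* if each of the functions $\sigma(z\pm t)$, $z\in Z$, and $\sigma(\pm1/t)$ has, for small $t>0$, the form
$$t^{\gamma_0}F\bigl(t^{\gamma_1}(\log t)^{k_1},\dots,t^{\gamma_r}(\log t)^{k_r}\bigr).\tag{2.2}$$
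Here $\gamma_0\in\mathbf R$, $\gamma_1,\dots,\gamma_r>0$, $k_i\in\mathbf N$, and $F$ is a real power series convergent near the origin.

Collecting terms in (2.2) gives an asymptotic series $\sum t^\alpha p_\alpha(\log t)$, with polynomials $p_\alpha$ and with finitely many exponents below any given bound. The derivative of (2.2) has the same form, and its series is obtained termwise. Separating even and odd parts, we obtain at each $z\in\mathbf R$ a unique expansion
$$\sigma(z+y)=\sum_{a\in\mathbf A}T_a(y),\qquad T_a(y)=y^{[a]}p_a(\log|y|),\tag{2.3}$$
for small $y\ne0$. There is a similar expansion of $\sigma(y)$ for large $|y|$, which we call the expansion at $z=\infty$. If $z\in\mathbf R\setminus Z$, then (2.3) is the Taylor series. For $a=(\alpha,e)$ we have
$$T_a^{(n)}(y)=y^{[a-n]}(\Lambda p_a)(\log|y|),\qquad \Lambda:=\prod_{i=0}^{n-1}\Bigl(\alpha-i+\frac{d}{dX}\Bigr).\tag{2.4}$$

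Let $S_n\subset\mathbf A$ consist of $\mathbf N$ and all $a-n$ such that $T_a^{(n)}\not\equiv0$ in one of these expansions. In other words, $S_n$ records the exponents of $\sigma^{(n)}$. We call $S:=\bigcup_nS_n$ the *spectrum* of $\sigma$. Define
$$A_0:=\{0,1\},\qquad A_{j+1}:=\{am+m_1+\dots+m_n:\ n\in\mathbf N,\ a\in S_n,\ m,m_1,\dots,m_n\in A_j\}.\tag{2.5}$$
This recursion comes from Taylor's formula for a neuron whose input is dominated by $y^{[m]}$ and perturbed by the $y^{[m_i]}$. Write $\langle A\rangle$ for the set of finite sums of elements of $A$, and $A-A$ for the set of differences. Set
$$d(\sigma):=\min\{j:\ \omega\in\langle A_j\rangle\ \text{ or }\ \omega\in A_j-A_j\},\tag{2.6}$$
with $\min\emptyset=\infty$. Clearly $d(\sigma)\ge1$. Our main result is the following.

**Theorem 2.3.** *For every admissible $\sigma$ and every $s\ge2$,*
$$L_s(\sigma)=d(\sigma)+1.$$
*In particular, $\sigma$ provides localized approximation at some depth if and only if $\omega$ belongs to the subring of $\mathbf A$ generated by the spectrum of $\sigma$.*

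For the Heaviside function, $\omega\in S$, and we recover the value $2$ found in [4]. When the exponents are rational, only two values are possible.

**Theorem 2.4.** *Let $\sigma$ be admissible, and suppose that all exponents in its expansions have rational real parts. If each of them has the form $(p/q,\ p\bmod 2)$ with $q$ odd, then $L_s(\sigma)=\infty$. Otherwise $L_s(\sigma)=2$.*

So localization fails exactly when, at every point including infinity, a single series in odd roots of $y$ and in $\log|y|$ represents $\sigma$ on both sides. By Puiseux's theorem, this settles the question for all continuous semialgebraic activation functions. The depth is $2$ for $\sqrt{1+y^2}$, $\arctan y$, and $\operatorname{arsinh}y$. It is $\infty$ for $y^{1/3}$, $(1+y^2)^{1/3}$, $\log(1+y^2)$, and $\exp(1/(1+y^2))$, although each of these has the density property.

Irrational exponents produce all the remaining values. For an algebraic number $\beta$, let $P_\beta\in\mathbf Z[X]$ be its minimal polynomial, with coprime coefficients and positive leading coefficient.

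**Theorem 2.5.** *Let $\sigma$ be one of the functions*
$$|y|^\beta,\quad(1+y^2)^{\beta/2}\quad(\text{with }e:=0),\qquad\quad |y|^\beta\operatorname{sgn}y,\quad y(1+y^2)^{(\beta-1)/2}\quad(\text{with }e:=1),$$
*where $\beta>0$ for the pure powers and $\beta\in\mathbf R$ otherwise. Then*
$$L_s(\sigma)=\begin{cases}1+\deg P_\beta&\text{if }\beta\text{ is algebraic and }P_\beta(e)\text{ is odd},\\ \infty&\text{otherwise.}\end{cases}$$

For instance, $y(1+y^2)^{(\beta-1)/2}$ is analytic, increasing, and $1$-Lipschitz when $0<\beta<1$. Its localization depth is $k+1$ for $\beta=2^{-1/k}$, and $\infty$ for $\beta=3^{-1/k}$.

Admissibility excludes activation functions that oscillate indefinitely or have exponentially small terms, and we do not classify those. Most of the common ones have depth $2$ for the reasons given in [4, 5]: $\tanh$ is sigmoidal after rescaling, and $\sigma(y+1)-\sigma(y)$ is sigmoidal for softplus, GELU, and SiLU. The Gaussian $\sigma(y)=e^{-y^2}$ shows that the expansions in Theorem 2.3 cannot be merely asymptotic. Its asymptotic expansion at infinity is zero. Yet $e^{\tau^2}\sigma(\tau-y/(2\tau))\to e^y$ as $\tau\to\infty$, and $\exp(-\sum_{i,\pm}e^{M(\pm x_i-1)})\to\chi_Q$ as $M\to\infty$.

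## 3. Proofs of the theorems in §2

We first record some consequences of (2.5). Since $0,1\in S_n$ for all $n$, we have
$$0,1\in A_j,\qquad\langle A_j\rangle\subseteq A_{j+1},\qquad S\cdot A_j\subseteq A_{j+1}.\tag{3.1}$$
By induction,
$$\langle A_j\rangle\ \text{ is the set of finite sums of products of } j \text{ elements of } S.\tag{3.2}$$

We begin with the lower bound. Let $\mathbf R_{\rm an,exp}$ be the ordered real field with the exponential function and the restricted analytic functions. Every admissible $\sigma$ is definable in this structure. The structure is o-minimal [9]: in it, and in its elementary extensions, every definable subset of the line is a finite union of points and intervals (see [8]).

For an ordered abelian group $G$ of "monomials", $\mathbf R((G))$ denotes the field of series $\sum c_{\mathfrak g}\mathfrak g$ with real coefficients and reverse well-ordered support. The sign of a series is that of its leading coefficient. A family of series is *summable* if the union of the supports is reverse well-ordered and each monomial occurs in finitely many members. Such families may be regrouped freely.

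We use the following facts about the field $\mathbf T\subset\mathbf R((G))$ of logarithmic-exponential series [10, 11].

**(T1)** $\mathbf T$ is an elementary extension of $\mathbf R_{\rm an,exp}$. That is, the two satisfy the same first-order statements with real parameters. A convergent real power series is evaluated at infinitesimals of $\mathbf T$ by substitution, and its terms then form a summable family.

**(T2)** There are positive infinite elements $\ell_0,\ell_1,\dots$ with $\ell_{n+1}=\log\ell_n$, and increasing unions of groups $G=\bigcup G_n$ and of fields $\mathbf T=\bigcup\mathbf T_n$, with $G_n\subset\mathbf T_n\subseteq\mathbf R((G_n))$. The group $G_n$ is closed under real powers and has $\ell_n^{\mathbf R}$ as a convex subgroup. Moreover, $\log G_n\subseteq\mathbf T_{n+1}$.

A finite product $\prod_{k>n}\ell_k^{r_k}$, with real $r_k$ not all zero, differs from $1$ and lies between $\ell_n^{-r}$ and $\ell_n^{r}$ for every real $r>0$. By convexity,
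$$\prod_{k>n}\ell_k^{r_k}\notin G_n.\tag{3.3}$$

The first proposition replaces a sequence of networks by one network over $\mathbf T$.

**Proposition 3.1.** *Let $\sigma$ be admissible and let $\chi_Q$ be attainable with $l$ layers. Then there is a network $P$ in two variables, with $l$ hidden layers and all weights and biases in some $\mathbf T_N$, and there are integers $n_1>N+l$ and $n_2>n_1+l$, such that $\eta_i:=1/\ell_{n_i}$ satisfy*
$$\Bigl|\sum_{\theta\in\{\pm1\}^2}\theta_1\theta_2\,P(1+\theta_1\eta_1,\,1+\theta_2\eta_2)-1\Bigr|\le\frac12.\tag{3.4}$$

*Proof.* By Fubini's theorem, we may fix $x_3,\dots,x_s$ suitably in each approximating network and assume that $s=2$. All these networks belong to one definable family $P_w$, $w\in\mathbf R^k$.

Let $B_w$ be the set of $(\eta_1,\eta_2)\in(0,1)^2$ at which (3.4) fails for $P_w$. With $\chi_Q$ in place of $P$, the sum in (3.4) equals $1$. Hence the area of $B_w$ is at most $2\|P_w-\chi_Q\|_{L^1([0,2]^2)}$. For each $\delta>0$ we can therefore choose $w$ so that this area is less than $\delta^2$. Then the set
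$$B'_w:=\{\eta_1:\ \text{the section of }B_w\text{ over }\eta_1\text{ contains an interval of length }\delta\}$$
contains no interval of length $\delta$.

The existence, for every $\delta>0$, of a $w$ with this last property is a first-order statement. We apply it in $\mathbf T$ with $\delta=1/\ell_0$, and choose $N$ with $w\in\mathbf T_N^k$. The points $1/\ell_n$, $n\ge1$, lie in $(0,1)$ and are more than $\delta$ apart. By o-minimality, a definable set containing no interval of length $\delta$ contains only finitely many of them. So we may first choose $n_1>N+l$ with $\eta_1\notin B'_w$, and then $n_2>n_1+l$ with $(\eta_1,\eta_2)\notin B_w$. □

We need a version of (2.5) in two variables. Let $E_0\subset\mathbf A^2$ consist of the zero vector and the two unit vectors, and put
$$E_{j+1}:=\{a\mathbf m+\mathbf m_1+\dots+\mathbf m_n:\ n\in\mathbf N,\ a\in S_n,\ \mathbf m,\mathbf m_1,\dots,\mathbf m_n\in E_j\}.$$
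These sets increase with $j$. The next statement accounts for the extra layer in Theorem 2.3.

**Proposition 3.2.** *We have $E_j\subseteq A_j\times A_j$. For $j\ge1$, each vector in $E_j$ has at least one coordinate in $\langle A_{j-1}\rangle$.*

*Proof.* The inclusion follows by induction from (2.5). Consider $a\mathbf m+\sum\mathbf m_i\in E_{j+1}$. If $j=0$, one coordinate of $\mathbf m$ is zero. If $j\ge1$, one coordinate of $\mathbf m$ lies in $\langle A_{j-1}\rangle$ by induction. In either case (3.1) shows that this coordinate of $a\mathbf m$ lies in $\langle A_j\rangle$. The same coordinate of each $\mathbf m_i$ lies in $A_j$. □

Fix $l,N,n_1,n_2$ as in Proposition 3.1. For $0\le j\le l$, define the groups
$$H_j:=G_{N+j}\cdot\prod_{i=1}^2\prod_{k=1}^{j}\ell_{n_i+k}^{\mathbf R}.$$
They increase with $j$ and are closed under real powers. By (3.3), the product $H_l\cdot\eta_1^{\mathbf R}\cdot\eta_2^{\mathbf R}$ is direct. By (T2), for $j<l$,
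$$\log\eta_1,\ \ \log\eta_2,\ \text{ and }\ \log\mathfrak h\ \ (\mathfrak h\in H_j)\quad\text{have their supports in }H_{j+1}.\tag{3.5}$$

We consider quadruples $f=(f_\theta)_{\theta\in\{\pm1\}^2}$ of elements of $\mathbf R((G))$, with all operations performed componentwise. Each can be written uniquely as
$$f_\theta=\sum_{e_1,e_2\in\{0,1\}}\theta_1^{e_1}\theta_2^{e_2}\,\hat f_{e_1e_2},\qquad \hat f_{e_1e_2}=\frac14\sum_\theta\theta_1^{e_1}\theta_2^{e_2}f_\theta .$$
Expanding the four series $\hat f_{e_1e_2}$ expresses $f$ as a sum of *terms* $c\,\theta_1^{e_1}\theta_2^{e_2}\mathfrak g$, with $c\in\mathbf R\setminus\{0\}$ and $\mathfrak g\in G$. We say that $f$ has *level $j$* if each of its terms has the form
$$c\,\mathfrak h\,(\theta_1\eta_1)^{[m']}(\theta_2\eta_2)^{[m'']},\qquad\mathfrak h\in H_j,\quad\mathbf m=(m',m'')\in E_j.\tag{3.6}$$
The monomial of such a term determines $\mathfrak h$ and the real parts of $m'$ and $m''$.

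Level $j$ implies level $j+1$. It is preserved by summable sums and by multiplication by elements of $\mathbf T_N$. The constants in $\mathbf T_N$ and the inputs $1+\theta_i\eta_i$ have level $0$.

**Proposition 3.3.** *Let $j<l$ and $\omega\notin A_j-A_j$. If a quadruple $f$ of elements of $\mathbf T$ has level $j$, then $\sigma(f)$ has level $j+1$.*

*Proof.* By hypothesis, two elements of $A_j$ with the same real part are equal. Since $E_j\subseteq A_j\times A_j$, distinct terms of $f$ have distinct monomials. Thus the four series $f_\theta$ have the same support, and their coefficients agree up to sign. Since $0\in A_j$, a term with monomial $1$ has $\mathbf m=0$ and does not depend on $\theta$.

There are consequently two possibilities. Either all $f_\theta$ are infinitely close to one real number $z$, and we put $y:=f-z$; or all are infinite, and we put $z:=\infty$ and $y:=f$. If $y=0$, then $\sigma(f)$ is a real constant and we are done. Otherwise write $y=y_0+r$, where $y_0$ is the leading term, of the form (3.6). Then $r$ has level $j$, and all components of $r/y_0$ are infinitesimal.

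By (T1), the representations (2.2), and the Taylor series at the regular points, remain valid at positive infinitesimals of $\mathbf T$. Regrouping, and taking half-sums and half-differences of the expansions on the two sides of $z$, we find that $\sigma(f)$ is the sum of the summable family $(T_a(y))_a$ from (2.3). It suffices to show that each $T_a(y)$ has level $j+1$.

Let $a=(\alpha,e)$. Each component of $y$ has the sign of the same component of $y_0$. Hence
$$T_a(y)=y_0^{[a]}\Bigl(1+\frac r{y_0}\Bigr)^{\alpha}p_a\Bigl(\log|y_0|+\log\Bigl(1+\frac r{y_0}\Bigr)\Bigr)=\sum_{n\ge0}\frac{T_a^{(n)}(y_0)}{n!}\,r^n.\tag{3.7}$$
The second equality results from inserting the binomial and logarithmic series. The family on the right is summable, since it is a finite combination of real power series in $r/y_0$.

By (2.4), a nonzero summand in (3.7) has the form $y_0^{[a-n]}q(\log|y_0|)\,r^n$, with $q$ a real polynomial and $a-n\in S_n$. We examine its three factors.

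- By (2.1), $y_0^{[a-n]}$ is a single term, with the factor $\mathfrak h^{\alpha-n}\in H_j$ and the exponent vector $(a-n)\mathbf m$.
- The factor $q(\log|y_0|)$ does not depend on $\theta$. By (3.5), its support lies in $H_{j+1}$.
- Each term of $r^n$ has its factor $\mathfrak h$ in $H_j$ and an exponent vector $\mathbf m_1+\dots+\mathbf m_n$ with $\mathbf m_i\in E_j$.

By the definition of $E_{j+1}$, the product has level $j+1$. □

We turn to the constructions. Let $\mathcal U$ be the class of functions, of any number of variables, that are locally uniform limits of one-layer networks of bounded size. It is closed under linear combinations and affine substitutions. The following device is standard (cf. [12, 15]).

**Proposition 3.4.** *Let $\sigma$ be continuous, admissible, and not a piecewise polynomial. There is a one-layer network $\varphi:\mathbf R\to\mathbf R$ with $\varphi(0)=1$ and $\varphi(\pm\infty)=0$ such that each polynomial is a locally uniform limit of linear combinations of boundedly many functions $\varphi(\mathbf w\cdot\mathbf x)$. In particular, all polynomials belong to $\mathcal U$.*

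*Proof.* Choose $n\ge1$ so large that $\sigma^{(n)}(y)\to0$ as $|y|\to\infty$. On some interval $\sigma$ is analytic and not a polynomial, so that interval contains a point $y_0$ at which no derivative of $\sigma$ vanishes. Let $\Delta_h$ be the forward difference with step $h$. For all but countably many small $h>0$, we have $\Delta_h^n\sigma^{(k)}(y_0)\neq0$ for every $k\in\mathbf N$. For such an $h$, put $\varphi(y):=\Delta_h^n\sigma(y_0+y)/\Delta_h^n\sigma(y_0)$. As $t\to0$,
$$t^{-k}\sum_{i=0}^k(-1)^{k-i}\binom ki\varphi(it\,\mathbf w\cdot\mathbf x)\to\varphi^{(k)}(0)\,(\mathbf w\cdot\mathbf x)^k$$
locally uniformly. The powers $(\mathbf w\cdot\mathbf x)^k$ span all polynomials. □

Next we show that one layer can isolate any element of the spectrum.

**Proposition 3.5.** *Let $\sigma$ be continuous and admissible, and let $a=(\alpha,e)\in S_n\setminus\mathbf N$.*

(i) *The function $y_0^{[a]}y_1\cdots y_n$ is a limit of one-layer networks of bounded size, locally uniformly on $\{y_0\ne0\}$.*

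(ii) *There is a $v\in\mathcal U$ with $v(y)/y^{[a]}\to1$ as $|y|\to\infty$.*

*Proof.* Put $b:=a+n$ and $\beta:=\alpha+n$. The expansion at some $z$ contains a term $T_b(y)=y^{[b]}p(\log|y|)$ with $\Lambda p\ne0$, where $\Lambda$ is the operator (2.4) for the exponent $b$. Let $k:=\deg p$. The operator $\Lambda$ either preserves degrees or lowers them by exactly one. Hence $\Lambda q\neq0$ for every $q$ of degree $k$, and $\Lambda q=1$ for some $q$ of degree at most $k$.

*Step I.* Start from $\sigma(z+y)$, or from $\sigma(y)$ if $z=\infty$, and take its even or odd part according to the parity of $b$. Let $Df(y):=f(2y)$. On a term whose exponent has real part $\gamma$, the operator $D-2^\gamma$ lowers the degree in $\log|y|$ by one. On all other terms it preserves that degree. Only finitely many terms dominate $T_b$, so finitely many such operators remove them. We obtain a one-layer network $g$, a polynomial $\tilde p$ of degree $k$, and a $\kappa>0$ with
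$$g(y)=y^{[b]}\tilde p(\log|y|)+O(|y|^{\beta\pm\kappa}).\tag{3.8}$$
The upper sign applies as $y\to0$ when $z$ is finite, and the lower sign as $|y|\to\infty$ when $z=\infty$. With $\kappa$ small enough, (3.8) may be differentiated any number of times.

Let $\deg q\le k$. The translates $\tilde p(X+i\log2)$, $0\le i\le k$, form a basis of the polynomials of degree at most $k$. So for $\tau>0$ we can write
$$q(X-\log\tau)=\sum_{i=0}^kc_i(\tau)\,\tilde p(X+i\log2),\qquad c_i(\tau)=O\bigl((1+|\log\tau|)^k\bigr).$$
Let $\tau\to0$ if $z$ is finite, and $\tau\to\infty$ otherwise. By (3.8),
$$\sum_{i=0}^kc_i(\tau)\,(2^i\tau)^{-\beta}g(2^i\tau y)\to y^{[b]}q(\log|y|)\tag{3.9}$$
locally uniformly on $\mathbf R\setminus\{0\}$.

*Step II.* Choose $q$ with $\Lambda q=1$, and let $T$ be the limit in (3.9). Then $T^{(n)}(y)=y^{[a]}$. As $h\to0$, the quotient $h^{-n}\Delta_{hy_1}\cdots\Delta_{hy_n}T(y_0)$ tends to $y_0^{[a]}y_1\cdots y_n$, locally uniformly on $\{y_0\ne0\}$. This proves (i).

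*Step III.* Suppose first that $z$ is finite. Since $\sigma$ is continuous, every nonconstant term of its expansion at $z$ has an exponent with positive real part. Since $a\notin\mathbf N$, the term $T_b$ is not constant. So $\beta>0$, the convergence in (3.9) is locally uniform on $\mathbf R$, and $T_b\in\mathcal U$. In this case put $f:=T_b$. If $z=\infty$, put $f:=g$.

In both cases $f\in\mathcal U$, and for large $|y|$ the value $\Delta_1^nf(y)$ is an average of $f^{(n)}$ over $[y,y+n]$. Therefore
$$\Delta_1^nf(y)=y^{[a]}q_1(\log|y|)+O(|y|^{\alpha-\kappa'}),\qquad|y|\to\infty,$$
with a polynomial $q_1\ne0$ and some $\kappa'>0$. A constant multiple of $(D-2^\alpha)^{\deg q_1}\Delta_1^nf$ is the required $v$. □

With $v$ as in (ii), put $v_\delta(y):=\delta^\alpha v(y/\delta)$. Then $v_\delta(y)\to y^{[a]}$ for $y\ne0$ as $\delta\to0$. If $\alpha>0$, the convergence is locally uniform on $\mathbf R$. Thus
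$$\begin{aligned}&y^{[a]}\in\mathcal U&&\text{if }\alpha>0,\\ &\text{each }v_\delta\text{ is bounded, and }|v_\delta(y)|\le C|y|^\alpha&&\text{if }\alpha\le0,\end{aligned}\tag{3.10}$$
where $C$ does not depend on $\delta$.

**Proposition 3.6.** *Let $\sigma$ be continuous, admissible, and not a piecewise polynomial, and let $d:=d(\sigma)<\infty$. Let $\Omega=\{\xi_1>0,\dots,\xi_r>0\}$, where the $\xi_i$ are nonconstant affine functions on $\mathbf R^s$. Then $p\chi_\Omega$ is attainable with $d+1$ layers for every polynomial $p$.*

*Proof.* Let $\mathcal C_j$ be the space of limits in $\bigcap_{q<\infty}L^q_{\rm loc}$ of networks with $j$ hidden layers and bounded size. Let $\mathcal D_j$ be the corresponding space for local convergence in measure. By the size of such a limit we mean the least bound on the size of its approximants. Both topologies are metrizable, so each space contains the limits of its sequences of bounded size.

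Since $\sigma$ is continuous and of polynomial growth, the map $u\mapsto\sigma\circ u$ is continuous in both topologies. This gives two rules, in each of which the sizes at most add.

- **(C)** If $u_0,\dots,u_n\in\mathcal C_j$ are locally bounded and $\Phi\in\mathcal U$, then $\Phi(u_0,\dots,u_n)\in\mathcal C_{j+1}$.
- **(D)** If $u_0,\dots,u_n\in\mathcal D_j$, $u_0\ne0$ a.e., and $a\in S_n$, then $u_0^{[a]}u_1\cdots u_n\in\mathcal D_{j+1}$.

Rule (D) uses Proposition 3.5(i), or Proposition 3.4 when $a\in\mathbf N$. We treat the two alternatives in (2.6) separately.

*Case 1: $\omega\in A_d-A_d$.* By (D), (2.1), and induction, $y^{[m]}\in\mathcal D_j$ for all $m\in A_j$. Choose $b$ with $b,\,b+\omega\in A_d$. The function $\rho(y):=y^{[b]}+y^{[b+\omega]}$ is positive for $y>0$ and zero for $y<0$. So $u:=\sum_i\rho(-\xi_i)\in\mathcal D_d$ vanishes on $\Omega$ and is positive almost everywhere outside $\Omega$.

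The function $\varphi$ of Proposition 3.4 is bounded. Hence $\varphi(\mathbf w\cdot\mathbf x+Mu(\mathbf x))$ is attainable with $d+1$ layers, with a size bound independent of $\mathbf w$ and $M$. As $M\to\infty$, it tends boundedly a.e. to $\varphi(\mathbf w\cdot\mathbf x)\chi_\Omega$. Proposition 3.4 now gives $p\chi_\Omega$.

*Case 2: $\omega\in\langle A_d\rangle$.* By (3.2), $\omega=b_1+\dots+b_k$, where each $b_i$ is a product of $d$ elements of $S$. If $\omega\in S$, then $d=1$, and we take $k=1$ and $b_1=\omega$. Otherwise, after discarding zero products, all the factors have nonzero real parts.

We claim the following for each partial product $b$ of $j$ of these factors, where $\beta$ is the real part of $b$.

- If $\beta>0$, then $y^{[b]}\in\mathcal C_j$.
- If $\beta\le0$, there are locally bounded $u_\nu\in\mathcal C_j$ of bounded size with $|u_\nu(y)|\le C|y|^\beta$ and $u_\nu(y)\to y^{[b]}$ for $y\ne0$.

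For $j=0$ we have $b=1$, and the claim is clear. We pass from $b$ to $ab$, where $a$ has real part $\alpha$.

If $\alpha>0$, then $y^{[a]}\in\mathcal U$ by (3.10) or Proposition 3.4, and we compose with this function using (C). If $\alpha\le0<\beta$, the functions $v_{1/\nu}(y^{[b]})$ have the required properties, by (C) and (3.10). Finally, let $\alpha<0$ and $\beta<0$. For fixed $\delta$, the functions $v_\delta(u_\nu)\in\mathcal C_{j+1}$ tend boundedly a.e. to $v_\delta(y^{[b]})$. As $\delta\to0$, these limits tend to $y^{[ab]}$ and are dominated by the locally bounded function $C|y|^{\alpha\beta}$. The sizes stay bounded, so $y^{[ab]}\in\mathcal C_{j+1}$. This proves the claim.

Let $h_\nu$ be the product of the $k$ functions that the claim supplies for $b_1,\dots,b_k$. The real parts of the $b_i$ add up to zero. Therefore the $h_\nu$ are uniformly bounded, and they tend to $\operatorname{sgn}y$ for $y\ne0$. The function
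$$p(\mathbf x)\prod_{i=1}^r\frac{1+h_\nu(\xi_i(\mathbf x))}2$$
is a fixed polynomial in locally bounded members of $\mathcal C_d$ of bounded size, among them the coordinates $x_i$. By (C), it lies in $\mathcal C_{d+1}$ and has bounded size. It tends to $p\chi_\Omega$ by dominated convergence. □

*Proof of Theorem 2.3.* Suppose that $\chi_Q$ is attainable with $l$ layers, where $l$ is an integer with $1\le l\le d(\sigma)$. Take $P$ from Proposition 3.1. Since $\omega\notin A_j-A_j$ for $j<l$, Proposition 3.3 shows by induction that the values of each neuron of layer $j$ at the four points $(1+\theta_1\eta_1,1+\theta_2\eta_2)$ form a quadruple of level $j$. So the quadruple $f$ of values of $P$ has level $l$.

By (3.4), $|4\hat f_{11}-1|\le1/2$. Hence the monomial $1$ occurs in $\hat f_{11}$, and $f$ has a term $c\,\theta_1\theta_2$. Its exponent vector is $(\omega,\omega)$, which must therefore belong to $E_l$. Proposition 3.2 gives $\omega\in\langle A_{l-1}\rangle$, contrary to $l-1<d(\sigma)$. Thus $L_s(\sigma)\ge d(\sigma)+1$.

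For the reverse inequality we may assume that $d(\sigma)<\infty$, so that $\sigma$ is not a polynomial. Proposition 3.6 applies unless $\sigma$ has a jump or is a piecewise polynomial. Since $d(\sigma)\ge1$, it is enough to show that two layers suffice in these two cases.

If $\sigma$ jumps at $z$, put $\psi_\nu(y):=(\sigma(z+y/\nu)-\sigma(z-))/(\sigma(z+)-\sigma(z-))$. As in [4],
$$\psi_\nu\Bigl(\sum_{i=1}^s\bigl(\psi_\nu(1-x_i)+\psi_\nu(1+x_i)\bigr)-2s+\tfrac12\Bigr)\to\chi_Q$$
almost everywhere, and boundedly on compact sets.

If $\sigma$ is a continuous piecewise polynomial, its expansion at a breakpoint contains a multiple of $y^k\operatorname{sgn}y$ with $k\ge1$. Differentiating $k-1$ times shows that $(1,0)\in S$, so $|y|\in\mathcal U$ by (3.10). A difference quotient at a point where $\sigma'\ne0$ gives $y\in\mathcal U$. Hence $y_+:=\max(y,0)\in\mathcal U$, and we use
$$\Bigl(1-M\sum_{i=1}^s\bigl((x_i-1)_++(-x_i-1)_+\bigr)\Bigr)_+\to\chi_Q,\qquad M\to\infty.\tag{3.11}$$

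Finally, by (3.1) and (3.2), the ring generated by $S$ is $\bigcup_j(A_j-A_j)$, and it contains every $\langle A_j\rangle$. So it contains $\omega$ if and only if $d(\sigma)<\infty$. □

*Proof of Theorem 2.4.* The pairs $(p/q,\ p\bmod2)$ with $q$ odd form a subring of $\mathbf A$ that contains $\mathbf Z$ and not $\omega$. If it contains all exponents of $\sigma$, it contains $S$, and $L_s(\sigma)=\infty$.

Otherwise let $a=(p/q,e)$ be an exponent outside this subring, with $q>0$ and $p,q$ coprime. Then $qe-p$ is odd, so $qa-p=\omega$. If $p/q\in\mathbf N$, then $\omega=a-p\in S_p$ by (2.4). If not, (2.4) gives $a-k\in S$ for all $k\in\mathbf N$, and $\omega=q(a-k)+(qk-p)\in\langle A_1\rangle$ for large $k$. In both cases $d(\sigma)=1$. □

*Proof of Theorem 2.5.* Put $b:=(\beta,e)$. By the binomial series, $\sigma$ is admissible and $S\subseteq\mathbf N\cup(b-\mathbf N)$, with equality if $\beta\notin\mathbf N$. By (3.2), every element of $\langle A_j\rangle$ or $A_j-A_j$ has the form
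$$F(b)=(F(\beta),\ F(e)\bmod2),\qquad F\in\mathbf Z[X],\quad\deg F\le j.$$
If $F(b)=\omega$, then $F(\beta)=0$ and $F(e)$ is odd. Thus $\beta$ is algebraic, and $P_\beta$ divides $F$ in $\mathbf Z[X]$ by Gauss's lemma. It follows that $P_\beta(e)$ is odd and $j\ge\deg P_\beta$.

Conversely, let $P_\beta(e)$ be odd, so that $P_\beta(b)=\omega$. If $\beta\in\mathbf N$, then $\omega=b-\beta\in S$ and $d(\sigma)=1$. If $\beta\notin\mathbf N$, we claim that $F(b)\in\langle A_j\rangle$ whenever $F\in\mathbf Z[X]$ has degree $j$ and leading coefficient $c>0$. This is clear for $j=0$. For $j\ge1$, write $F=cX^{j-1}(X-K)+F_1$. If $K\in\mathbf N$ is large, then $F_1$ has degree $j-1$ and a positive leading coefficient. The claim follows from (3.2) by induction. Taking $F=P_\beta$ gives $d(\sigma)=\deg P_\beta$. □

## 4. Implementation of the ReLU and of spline wavelets

If $y_+$ is a locally uniform limit of $\sigma$-networks of bounded size, then every approximation theorem for ReLU networks carries over to $\sigma$ with a constant factor in the size. Sufficient conditions for this are given in [19]. For admissible functions we obtain a necessary and sufficient condition. When it fails, the networks obey an inequality of Remez type.

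**Theorem 4.1.** *Let $\sigma$ be continuous and admissible. Then $y_+$ is a locally uniform limit of networks of bounded size if and only if $\omega$ belongs to the ring generated by the spectrum of $\sigma$.*

*If it does not, then for every $m\ge1$ and $\delta\in(0,1)$ there is a constant $C=C(\sigma,s,m,\delta)$ with the following property. Let $\mu$ be normalized Lebesgue measure on $Q$. For every network $P$ of size at most $m$, of any depth, and every $\varepsilon>0$,*
$$\mu\{|P|\le\varepsilon\}\ge\delta\quad\Longrightarrow\quad\mu\{|P|\le C\varepsilon\}\ge1-\delta.\tag{4.1}$$

One may apply (4.1) to the difference between a network before and after retraining. If the output changes very little on some fixed proportion of $Q$, then it changes very little on nearly all of $Q$, however the weights were altered.

*Proof.* If $y_+$ is such a limit, then $L_s(\sigma)<\infty$ by (3.11), and $\omega$ belongs to the ring by Theorem 2.3. For the other assertions, consider the following property.

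$(*)$ There are a $\delta>0$ and univariate networks $f_\nu$ of bounded size such that each of the sets $\{|f_\nu|\le1/\nu\}$ and $\{|f_\nu|\ge\nu\}$ meets $[-1,1]$ in measure at least $\delta$.

*Step I.* We show that $(*)$ implies that $y_+$ is a locally uniform limit of networks of bounded size. By the classical Remez inequality, $(*)$ is impossible if $\sigma$ is a polynomial. The other piecewise polynomials were treated in the proof of Theorem 2.3. So we may use the function $\varphi$ of Proposition 3.4. By o-minimality, univariate networks of bounded size have boundedly many intervals of monotonicity [8].

By Helly's selection theorem, a subsequence of $g_\nu:=\varphi(f_\nu)$ converges pointwise on $[-1,1]$ to a function $g$. By $(*)$, each of the sets $\{g=1\}$ and $\{g=0\}$ has measure at least $\delta$. If $M_\nu\to\infty$ slowly enough, then $h_\nu:=\varphi(M_\nu g_\nu)\to\chi_{\{g=0\}}$ in $L^1[-1,1]$.

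Pass to a subsequence along which the endpoints of the intervals of monotonicity of $h_\nu$ converge. It follows that the limit agrees almost everywhere with a nonconstant step function with values $0$ and $1$. By monotonicity, the convergence is locally uniform outside a finite set. After an affine change of variable around one of the jumps, $h_\nu\to\chi_{(0,\infty)}$ boundedly and locally uniformly on $[-1,1]\setminus\{0\}$. Then $y\,h_\nu(y)\to y_+$ uniformly on $[-1,1]$. Multiplication belongs to $\mathcal U$, and $y_+$ is positively homogeneous, so the assertion follows.

*Step II.* If $\omega$ belongs to the ring, then $\chi_Q$ is attainable. Restricting the approximants to suitable lines gives networks of bounded size that tend to $\chi_{[-1,0]}$ in $L^1[-1,1]$. Large multiples of a subsequence satisfy $(*)$. With Step I, this proves the equivalence.

*Step III.* Suppose that $\omega$ does not belong to the ring. Then $(*)$ fails. By scaling, we may take $\varepsilon=1$ in (4.1). In one variable (4.1) holds, because counterexamples with $C=\nu^2$, divided by $\nu$, would satisfy $(*)$.

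We continue by induction on the number of variables, using normalized measures throughout. Write $\mathbf x=(\mathbf x',x_s)$. Let $V$ be the set of $\mathbf x'$ for which $|P(\mathbf x',\cdot)|\le1$ on a set of measure at least $\delta/2$. Then $V$ has measure at least $\delta/2$. For $\mathbf x'\in V$, the univariate case gives $|P(\mathbf x',\cdot)|\le C_1$ outside a set of measure $\delta/4$. By Markov's inequality, for all $x_s$ outside a set of measure $\delta/2$, we have $|P(\cdot,x_s)|\le C_1$ on at least half of $V$. For these $x_s$, the induction hypothesis gives $|P(\cdot,x_s)|\le C_1C_2$ outside a set of measure $\delta/4$. This proves (4.1). □

In [4], tensor-product B-splines and the Chui–Wang wavelets [7] are approximated uniformly by networks of bounded size, using a sigmoidal function of order $k\ge2$. The number of layers there grows logarithmically with the dimension and with the order of the spline. For approximation in the sense of Definition 2.1, we can give the exact number of layers. It depends on neither of these parameters.

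**Theorem 4.2.** *Let $\sigma$ be continuous, admissible, and not a piecewise polynomial. Let $\Psi(\mathbf x)=\prod_{i=1}^s\psi_i(x_i)$, where each $\psi_i$ is a compactly supported piecewise polynomial with finitely many pieces that is not zero almost everywhere. Then $\Psi$ is attainable with $l$ layers if and only if $l\ge d(\sigma)+1$.*

*Proof.* The function $\Psi$ is a finite sum of functions $p\chi_\Omega$ with $\Omega$ a box. So Proposition 3.6 gives sufficiency.

Conversely, let $\Psi$ be attainable with $l$ layers. After a translation, the support of each $\psi_i$ begins at $0$, and $\psi_i(t)\sim c_it^{k_i}$ as $t\to0+$, with $c_i\ne0$. As $\tau\to0+$,
$$\tau^{-(k_1+\dots+k_s)}\Psi(\tau\mathbf x)\to\prod_{i=1}^sc_i\,x_i^{k_i}\chi_{(0,\infty)}(x_i)\qquad\text{in }L^1_{\rm loc}.$$
The difference quotients of this limit, of order $k_i$ in each $x_i$, converge in $L^1_{\rm loc}$ to a nonzero multiple of $\chi_{(0,\infty)^s}$. Almost everywhere, $\chi_Q$ is a linear combination of $2^s$ translates of the latter function. Each of these operations keeps the number of layers fixed and the size bounded. Hence $\chi_Q$ is attainable with $l$ layers, and Theorem 2.3 gives $l\ge d(\sigma)+1$. □

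If an admissible $\sigma$ is sigmoidal of order $k$, its expansion at infinity contains a multiple of $y^k\operatorname{sgn}y$, and so $d(\sigma)=1$. Unless such a continuous $\sigma$ is a piecewise polynomial, two hidden layers are therefore necessary and sufficient for tensor-product spline wavelets of every order, in every dimension $s\ge2$.
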